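\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assump}{Assumption}
\newcommand{\bs}{\boldsymbol}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Eq}{\mathcal{E}_q}
\newcommand{\Sn}{\mathcal{S}_n}

\begin{document}

\begin{center}
{\large\bf Convergence Rates for Density Estimation on Irregular Spatial Domains:\\[4pt]
A Short Proof for Bivariate Penalized Splines}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{quotation}
\noindent{\it Abstract:}
Penalized splines on a triangulation can be used to estimate a log-density on a planar region of complicated shape. Das, Yu, Wang and Wang derived the convergence rate of this estimator from a spectral analysis of the penalty and a general theory of extended linear models. We give a short proof that needs neither. One pointwise inequality, obtained by integration by parts, controls both the sampling error and the nonlinearity of the likelihood. Apart from the standard approximation order of the spline space, the proof uses only calculus, linear algebra and Markov's inequality. It yields the same rates under weaker conditions on the tuning parameters, together with a rate in the supremum norm.

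\vspace{9pt}
\noindent{\it Key words and phrases:}
Bivariate splines; Convergence rate; Density estimation; Penalized likelihood; Sobolev inequality.
\end{quotation}

\section{Introduction}

Spatial events are often recorded in regions with holes, inlets or other barriers, and a density estimate should not smooth across them. Splines on a triangulation respect such geometry. Their accuracy depends on two tuning parameters, the mesh size and the weight of a roughness penalty, and a convergence theorem must account for both.

Let $\bs X_1,\dots,\bs X_n$ be a sample from a density $f_0=e^{g_0}$ on $\Omega\subset\mathbb R^2$. Roughness penalties for densities go back to \citet{GG}, and the unconstrained criterion for $g_0$ used here is due to \citet{Silverman}. \citet{GuQiu} obtained rates for smoothing splines, and \citet{Ferraccioli} treated complicated domains with finite elements. \citet{Das} introduced the density estimator based on bivariate penalized splines over triangulation (BPST). Their main result consists of a bound on the approximation error (Theorem~1), a bound on the estimation error (Theorem~2), and the combined rate (Corollary~1).

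Their proof follows the theory of \citet{HuangSu}, and we know of no other proof of the result. The penalty is diagonalized on an infinite-dimensional space \citep{Weinberger}, the growth of its eigenvalues is taken from \citet{Utreras}, and a series in these eigenvalues is estimated. Three abstract conditions on the likelihood are then verified and used in two separate localization arguments.

This article works instead with one number $\kappa_n$, the largest value that a spline of unit \emph{penalized} norm can take. The sampling error in the score has mean square at most $\kappa_n^2/n$, and the criterion is strongly convex within distance $1/\kappa_n$ of any spline uniformly close to $g_0$. The theorems therefore reduce to a bound on $\kappa_n$, which we prove directly. The only outside result needed is the textbook approximation theorem \eqref{approx}, which \citet{Das} also quote.

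The ingredients have precedents. \citet[Section~2]{EL} bounded the noise in univariate smoothing spline regression by means of a scaled Sobolev inequality, and \citet[Proposition~1]{KCV} gave the univariate version of our Lemma~\ref{lem:point}. Integrating along the rays of a cone is Sobolev's classical method \citep[Chapter~4]{AF}. Lemma~\ref{lem:min} is a penalized form of a convexity argument that \citet{BS} used for exponential families. Related arguments appear in \citet{Bach} and \citet{MOBR}, and $1/\kappa_n$ corresponds to the Dikin radius of the latter paper. Our contribution is to show that these elementary tools give the whole BPST result on a polygonal domain.

Section~\ref{sec:est} defines the estimator. Section~\ref{sec:theory} states the results and compares the hypotheses with the original ones, and Section~\ref{sec:concl} concludes. The complete proof is in Appendices~\ref{app:lemmas} and~\ref{app:proofs}.

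\section{Density Estimation with Splines over a Triangulation}\label{sec:est}

\subsection{Penalized likelihood criterion}

Write $\E_n u=n^{-1}\sum_{i=1}^n u(\bs X_i)$ and $\E u=\int_\Omega uf_0$. The penalty of order $q$ is
\[
\Eq(g)=\int_\Omega|\nabla^q g|^2,\qquad
|\nabla^q g|^2=\sum_{i=0}^q\binom qi(\partial_1^i\partial_2^{q-i}g)^2,
\]
and $\Eq(\cdot,\cdot)$ denotes the associated bilinear form. \citet{Das} fix $q=2$; we allow any integer $q\ge2$. The criterion and its expectation are
\[
\mathcal L_{pen}(g)=\int_\Omega e^g+\lambda_n\Eq(g)-\E_n g,\qquad
\Lambda_{pen}(g)=\int_\Omega e^g+\lambda_n\Eq(g)-\E g .
\]

\subsection{Spline space and the BPST estimator}

Let $\Omega$ be a fixed compact polygonal domain with Lipschitz boundary, possibly with holes. Let $\triangle_n$ be a triangulation of $\Omega$ with longest edge length $h_n=|\triangle_n|$. It is called $\beta$-quasi-uniform if each triangle contains a disk of radius $h_n/\beta$. The space $\Sn=\mathcal S_m^r(\triangle_n)$ consists of the $C^r$ functions on $\Omega$ that are polynomials of degree at most $m$ on each triangle. The BPST estimator $\hat g_n$ minimizes $\mathcal L_{pen}$ over $\Sn$, and its population version $\tilde g_n$ minimizes $\Lambda_{pen}$ over $\Sn$.

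Let $W_\infty^{m+1}(\Omega)$ be the space of functions with bounded weak derivatives of orders $0,\dots,m+1$. We use Theorem~10.10 of \citet{LS} in the following form. If $m\ge3r+2$, $\triangle_n$ is $\beta$-quasi-uniform and $g\in W_\infty^{m+1}(\Omega)$, then some $s\in\Sn$ satisfies, on every triangle,
\begin{equation}\label{approx}
|\partial_1^i\partial_2^j(s-g)|\le Kh_n^{m+1-i-j},\qquad 0\le i+j\le m,
\end{equation}
where $K$ depends only on $g$, $m$, $r$, $\beta$ and $\Omega$.

\section{Theoretical Results}\label{sec:theory}

We write $\|\cdot\|_2$ and $\|\cdot\|_\infty$ for the $L_2$ and supremum norms on $\Omega$, and $\vee$ and $\wedge$ for maximum and minimum. The letter $C$ denotes constants that depend only on $\Omega,g_0,m,r,q,\beta$.

\begin{assump}\label{a1}
The $\bs X_i$ are independent with density $f_0=e^{g_0}$, where $g_0\in W_\infty^{m+1}(\Omega)$.
\end{assump}

\begin{assump}\label{a2}
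The triangulations are $\beta$-quasi-uniform for a fixed $\beta$. The integers $m,r,q$ are fixed, with $q\ge2$, $r\ge q-1$ and $m\ge3r+2$.
\end{assump}

\begin{assump}\label{a3}
The tuning parameters satisfy $0\le\lambda_n\le1$ and $h_n\vee\lambda_n\to0$.
\end{assump}

This is the setting of \citet{Das}, where the Lipschitz boundary and the condition $m\ge3r+2$ enter through Lemmas~1 and~5. The condition $r\ge q-1$ ensures that the splines have square-integrable weak derivatives of order $q$, so that the penalty is defined. For $q=2$ it omits only $r=0$, which is treated in Appendix~\ref{app:zero}. We need neither their assumption on the number of triangles nor their three conditions on the likelihood.

Define
\[
\|u\|^2=\int_\Omega u^2f_0,\qquad
\|u\|_\lambda^2=\|u\|^2+\lambda_n\Eq(u),\qquad
\kappa_n=\sup_{0\ne u\in\Sn}\frac{\|u\|_\infty}{\|u\|_\lambda}.
\]
Since $g_0$ is bounded, $\|\cdot\|$ is equivalent to $\|\cdot\|_2$. Taking $u=1$ shows that $\kappa_n\ge1$.

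\subsection{Rates of convergence}

The rates are expressed through
\[
B_n=h_n^{2(m+1)}\vee\lambda_n,\qquad D_n=h_n^{-2}\wedge\lambda_n^{-1/q},
\]
with $D_n=h_n^{-2}$ if $\lambda_n=0$. Lemma~\ref{lem:point} in the Appendix shows that $\kappa_n^2\le CD_n$. Consequently
\begin{equation}\label{small}
\kappa_n^2B_n\le C\bigl(h_n^{2m}\vee\lambda_n^{1-1/q}\bigr)\to0 .
\end{equation}
The first theorem bounds the approximation error.

\begin{theorem}\label{th1}
Under Assumptions \ref{a1}--\ref{a3}, $\tilde g_n$ exists and is unique for all large $n$, and
\[
\|\tilde g_n-g_0\|^2+\lambda_n\Eq(\tilde g_n)=O(B_n),\qquad
\|\tilde g_n-g_0\|_\infty^2=O(\kappa_n^2B_n)=o(1).
\]
In particular, $\|\tilde g_n\|_\infty=O(1)$.
\end{theorem}

The second bounds the estimation error.

\begin{theorem}\label{th2}
Suppose that Assumptions \ref{a1}--\ref{a3} hold and that
\begin{equation}\label{growth}
\kappa_n^4/n\to0 .
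\end{equation}
Then $\hat g_n$ exists and is unique with probability tending to one, and
\[
\|\hat g_n-\tilde g_n\|^2+\lambda_n\Eq(\hat g_n-\tilde g_n)=O_p(D_n/n),\qquad
\|\hat g_n-\tilde g_n\|_\infty^2=O_p(\kappa_n^4/n)=o_p(1).
\]
\end{theorem}

The triangle inequality then gives the rate of the estimator.

\begin{corollary}\label{cor}
Under the hypotheses of Theorem \ref{th2},
\[
\|\hat g_n-g_0\|^2+\lambda_n\Eq(\hat g_n)
=O_p\left(h_n^{2(m+1)}\vee\lambda_n+\frac1{n\lambda_n^{1/q}}\wedge\frac1{nh_n^2}\right),
\]
and $\|\hat g_n-g_0\|_\infty^2=O_p(\kappa_n^2B_n+\kappa_n^4/n)=o_p(1)$.
\end{corollary}

These statements contain Theorems~1 and~2 and Corollary~1 of \citet{Das}. The rates are the same, because their factor $h_n^{2(m+1-q)\wedge0}$ equals one for $q\le m$. With $U_n=\sup_{0\ne u\in\Sn}\|u\|_\infty/\|u\|_2$, their Theorem~2 assumes $U_n^2D_n/n\to0$, and their Corollary~1 assumes $U_n^2(B_n+D_n/n)\to0$. Each of these implies \eqref{growth}, since $\kappa_n\le CU_n$ and $\kappa_n^2\le CD_n$. Two cases show what \eqref{growth} allows.

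\medskip\noindent\textbf{Case 1:} $\lambda_n\le h_n^{2q}$. It is enough that $nh_n^4\to\infty$. Taking $h_n$ of order $n^{-1/(2m+4)}$ and $\lambda_n=O(h_n^{2(m+1)})$ gives the rate $n^{-(m+1)/(m+2)}$.

\medskip\noindent\textbf{Case 2:} $\lambda_n>h_n^{2q}$. It is enough that $n\lambda_n^{2/q}\to\infty$. Taking $\lambda_n$ of order $n^{-q/(q+1)}$ gives the rate $n^{-q/(q+1)}$. The mesh may be arbitrarily fine, whereas the original condition requires $\lambda_n/h_n^2\to0$.

\section{Conclusions and discussion}\label{sec:concl}

The simplification comes from comparing the supremum norm with the penalized norm. The ratio $U_n$ does not involve the penalty, so the earlier proof needs spectral theory to measure the variance that the penalty removes. The ratio $\kappa_n$ already contains this information, and the variance bound becomes the single line \eqref{variance}. In addition, the data enter the criterion only linearly. One exact expansion, \eqref{expand}, therefore replaces the three conditions on the likelihood and serves for both theorems.

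The approximation theorem \eqref{approx} is used once, to choose a comparison spline, and the rest of the argument is nonasymptotic. Let $s\in\Sn$ be any spline with $\|s-g_0\|_\infty\le1$ for which $b^2=\|s-g_0\|^2+\lambda_n\Eq(s)$ satisfies $30\kappa_nb<1$. If $t>0$ and $15t\kappa_n^2<\sqrt n$, the proofs give
\[
\{\|\hat g_n-g_0\|^2+\lambda_n\Eq(\hat g_n)\}^{1/2}\le31b+15t\kappa_n/\sqrt n
\]
with probability at least $1-t^{-2}$. This bound holds also when $m<3r+2$, for example for $C^1$ cubic splines. We do not claim that condition \eqref{growth} or the supremum norm rate is optimal.

\begin{thebibliography}{99}

\bibitem[Adams and Fournier(2003)]{AF}
Adams, R.~A. and Fournier, J.~J.~F. (2003). {\em Sobolev Spaces}, 2nd edition. Academic Press.

\bibitem[Bach(2010)]{Bach}
Bach, F. (2010). Self-concordant analysis for logistic regression. {\em Electronic Journal of Statistics}, 4:384--414.

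\bibitem[Barron and Sheu(1991)]{BS}
Barron, A.~R. and Sheu, C.-H. (1991). Approximation of density functions by sequences of exponential families. {\em The Annals of Statistics}, 19(3):1347--1369.

\bibitem[Das et~al.(2024)]{Das}
Das, K., Yu, S., Wang, G., and Wang, L. (2024). Nonparametric density estimation for data scattered on irregular spatial domains: A likelihood-based approach using bivariate penalized spline smoothing. arXiv:2408.16963.

\bibitem[Eggermont and LaRiccia(2006)]{EL}
Eggermont, P.~P.~B. and LaRiccia, V.~N. (2006). Uniform error bounds for smoothing splines. In {\em High Dimensional Probability}, IMS Lecture Notes--Monograph Series 51, pages 220--237.

\bibitem[Ferraccioli et~al.(2021)]{Ferraccioli}
Ferraccioli, F., Arnone, E., Finos, L., Ramsay, J.~O., and Sangalli, L.~M. (2021). Nonparametric density estimation over complicated domains. {\em Journal of the Royal Statistical Society, Series B}, 83(2):346--368.

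\bibitem[Good and Gaskins(1971)]{GG}
Good, I.~J. and Gaskins, R.~A. (1971). Nonparametric roughness penalties for probability densities. {\em Biometrika}, 58(2):255--277.

\bibitem[Gu and Qiu(1993)]{GuQiu}
Gu, C. and Qiu, C. (1993). Smoothing spline density estimation: Theory. {\em The Annals of Statistics}, 21(1):217--234.

\bibitem[Huang and Su(2021)]{HuangSu}
Huang, J.~Z. and Su, Y. (2021). Asymptotic properties of penalized spline estimators in concave extended linear models: Rates of convergence. {\em The Annals of Statistics}, 49(6):3383--3407.

\bibitem[Kalogridis et~al.(2023)]{KCV}
Kalogridis, I., Claeskens, G., and Van~Aelst, S. (2023). Robust and efficient estimation of nonparametric generalized linear models. arXiv:2201.11466.

\bibitem[Lai and Schumaker(2007)]{LS}
Lai, M.-J. and Schumaker, L.~L. (2007). {\em Spline Functions on Triangulations}. Cambridge University Press.

\bibitem[Marteau-Ferey et~al.(2019)]{MOBR}
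Marteau-Ferey, U., Ostrovskii, D., Bach, F., and Rudi, A. (2019). Beyond least-squares: Fast rates for regularized empirical risk minimization through self-concordance. arXiv:1902.03046.

\bibitem[Silverman(1982)]{Silverman}
Silverman, B.~W. (1982). On the estimation of a probability density function by the maximum penalized likelihood method. {\em The Annals of Statistics}, 10(3):795--810.

\bibitem[Utreras(1988)]{Utreras}
Utreras, F.~I. (1988). Convergence rates for multivariate smoothing spline functions. {\em Journal of Approximation Theory}, 52(1):1--27.

\bibitem[Weinberger(1974)]{Weinberger}
Weinberger, H.~F. (1974). {\em Variational Methods for Eigenvalue Approximation}. SIAM.

\end{thebibliography}

\appendix
\section{Appendix}

\subsection{Two technical lemmas}\label{app:lemmas}

\begin{lemma}[Pointwise bound]\label{lem:point}
Under Assumptions \ref{a1}--\ref{a3}, $\kappa_n^2\le C(h_n^{-2}\wedge\lambda_n^{-1/q})$.
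\end{lemma}

\begin{proof}
Let $u\in\Sn$. All norms on the polynomials of degree at most $m$ on a reference triangle are equivalent. An affine change of variables therefore gives, for each $T\in\triangle_n$,
\[
\sup_T u^2\le\frac{C}{\operatorname{area}(T)}\int_Tu^2\le Ch_n^{-2}\|u\|_\lambda^2 .
\]
This is the first bound.

For the second, let $\lambda_n>0$ and $\bs x\in\Omega$. Fix one triangulation of $\Omega$, independent of $n$, and a triangle $T$ of it that contains $\bs x$. The barycentric coordinate of $\bs x$ at some vertex $\bs v$ is at least $1/3$, so $\bs x+(T-\bs v)/3\subset T$. Hence $\bs x$ is the apex of a circular sector in $\Omega$ whose angle $\theta>0$ and radius $R_0\in(0,1]$ depend only on $\Omega$. Let $V$ be this sector cut down to radius $R=R_0\lambda_n^{1/(2q)}$.

Fix a smooth function $w$ on $[0,1]$ that equals $t^{q-1}/(q-1)!$ near $0$ and vanishes near $1$. Since $q\ge2$, we have $|w(t)|+|w^{(q)}(t)|\le Ct$. Let $\bs z$ be a unit direction of $V$ that is not parallel to an edge of $\triangle_n$; this excludes finitely many directions. The function $\varphi(t)=u(\bs x+Rt\bs z)$ is piecewise polynomial and $C^{q-1}$, so $q$ integrations by parts give
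\[
u(\bs x)=\varphi(0)=\int_0^1\bigl\{(-1)^qw\varphi^{(q)}-w^{(q)}\varphi\bigr\}\,dt .
\]
By the Cauchy--Schwarz inequality, $|(\bs z\cdot\nabla)^qu|\le|\nabla^qu|$. Thus, with $G=|u|+R^q|\nabla^qu|$,
\[
|u(\bs x)|\le C\int_0^1G(\bs x+Rt\bs z)\,t\,dt .
\]
Integrate over $\bs z$, noting that $t$ is the Jacobian of polar coordinates. Since $V$ has area $\theta R^2/2$ and $R^{2q}\le\lambda_n$, we obtain
\[
\theta|u(\bs x)|\le CR^{-2}\int_VG\le CR^{-1}\|G\|_2\le C\lambda_n^{-1/(2q)}\|u\|_\lambda .\qedhere
\]
\end{proof}

The next lemma says that a small gradient forces a nearby minimizer. We write $F'(s;u)$ for the derivative of $F$ at $s$ in the direction $u$.

\begin{lemma}[Location of the minimizer]\label{lem:min}
Let $F$ be $\mathcal L_{pen}$ or $\Lambda_{pen}$. Suppose that $s\in\Sn$ and $\delta\ge0$ satisfy
\[
\|s-g_0\|_\infty\le1,\qquad 15\kappa_n\delta<1,\qquad
|F'(s;u)|\le\delta\|u\|_\lambda\quad\text{for all }u\in\Sn .
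\]
Then $F$ has a unique minimizer $g$ on $\Sn$, and $\|g-s\|_\lambda\le15\delta$.
\end{lemma}

\begin{proof}
For every $u\in\Sn$,
\begin{equation}\label{expand}
F(s+u)-F(s)=F'(s;u)+\int_\Omega e^s(e^u-1-u)+\lambda_n\Eq(u).
\end{equation}
On the compact ball $\|u\|_\lambda\le1/\kappa_n$ we have $\|u\|_\infty\le1$, so Taylor's formula gives $e^u-1-u\ge u^2/(2e)$. Also $e^s\ge f_0/e$ and $2e^2<15$. On this ball, therefore,
\[
F(s+u)-F(s)\ge\|u\|_\lambda\bigl(\|u\|_\lambda/15-\delta\bigr).
\]
Let $u$ minimize the left side over the ball. The minimum is at most $0$, so $\|u\|_\lambda\le15\delta<1/\kappa_n$. Thus $u$ is an interior point, and $g=s+u$ is a local minimizer of $F$. Since $F$ is strictly convex, $g$ is its unique global minimizer.
\end{proof}

\subsection{Proofs of Theorems \ref{th1} and \ref{th2}}\label{app:proofs}

\begin{proof}[Proof of Theorem \ref{th1}]
Take $s$ from \eqref{approx} with $g=g_0$. Then $\|s-g_0\|_\infty\le Ch_n^{m+1}\le1$ for large $n$. Since $q\le m$, we also have $\Eq^{1/2}(s)\le\Eq^{1/2}(g_0)+Ch_n^{m+1-q}\le C$. Hence
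\[
b^2:=\|s-g_0\|^2+\lambda_n\Eq(s)\le CB_n .
\]
Because $|e^t-1|\le2|t|$ for $|t|\le1$, the Cauchy--Schwarz inequality gives
\[
|\Lambda_{pen}'(s;u)|=\Bigl|\int_\Omega(e^{s-g_0}-1)uf_0+2\lambda_n\Eq(s,u)\Bigr|\le2b\|u\|_\lambda .
\]
By \eqref{small}, $\kappa_nb\to0$. For large $n$, Lemma~\ref{lem:min} thus shows that $\tilde g_n$ exists, is unique, and satisfies $\|\tilde g_n-s\|_\lambda\le30b$. By the triangle inequality,
\[
\|\tilde g_n-g_0\|^2+\lambda_n\Eq(\tilde g_n)\le(31b)^2,\qquad
\|\tilde g_n-g_0\|_\infty\le30\kappa_nb+\|s-g_0\|_\infty\le C\kappa_nB_n^{1/2}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{th2}]
Take $n$ so large that $\tilde g_n$ exists and $\|\tilde g_n-g_0\|_\infty\le1$. Let $\{\phi_j\}$ be any basis of $\Sn$ that is orthonormal for $\|\cdot\|_\lambda$, and put $Z_n=[\sum_j\{(\E_n-\E)\phi_j\}^2]^{1/2}$. Since $\Lambda_{pen}'(\tilde g_n;u)=0$, the Cauchy--Schwarz inequality gives
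\[
|\mathcal L_{pen}'(\tilde g_n;u)|=|(\E_n-\E)u|\le Z_n\|u\|_\lambda,\qquad u\in\Sn .
\]
For fixed $\bs x$, the spline $k=\sum_j\phi_j(\bs x)\phi_j$ satisfies $\|k\|_\lambda^2=k(\bs x)\le\kappa_n\|k\|_\lambda$. Hence $\sum_j\phi_j(\bs x)^2=\|k\|_\lambda^2\le\kappa_n^2$, and by independence
\begin{equation}\label{variance}
\E Z_n^2=\frac1n\sum_j\operatorname{Var}\phi_j(\bs X_1)\le\frac1n\,\E\sum_j\phi_j(\bs X_1)^2\le\frac{\kappa_n^2}{n}.
\end{equation}
By Markov's inequality, $Z_n^2=O_p(\kappa_n^2/n)$, and the event $15\kappa_nZ_n<1$ has probability at least $1-225\kappa_n^4/n\to1$. On this event, Lemma~\ref{lem:min} with $s=\tilde g_n$ shows that $\hat g_n$ exists, is unique, and satisfies
\[
\|\hat g_n-\tilde g_n\|_\lambda\le15Z_n,\qquad\|\hat g_n-\tilde g_n\|_\infty\le15\kappa_nZ_n .
\]
Both assertions follow, since $\kappa_n^2\le CD_n$.
\end{proof}

\subsection{A remark on splines that are only continuous}\label{app:zero}

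Nothing above depends on this subsection. For $q=2$, $r=0$ and $m\ge2$, one can still define the penalty by summing over the triangles. Theorem~2 and Corollary~1 of \citet{Das} include the score bound $Z_n^2=O_p(D_n/n)$ among their hypotheses. With that hypothesis, the same proof gives their three statements for $r=0$.

Indeed, Lemma~\ref{lem:min} and the bounds $\kappa_n\le CU_n\le C/h_n$ do not use smoothness across edges. In the proof of Theorem~\ref{th1}, keep $s$ if $\lambda_n\le h_n^4$. Otherwise let $s$ be the piecewise linear interpolant of $g_0$, which has zero penalty and uniform error $O(h_n^2)$. In both cases $b^2\le C(B_n\wedge h_n^4)$, so $\kappa_nb\to0$, and the rate $B_n$ and uniform consistency follow. In the proof of Theorem~\ref{th2}, the score bound and $U_n^2D_n/n\to0$ give $\kappa_nZ_n=o_p(1)$, as required.

For $r=0$, however, the score bound cannot be dropped. Let $f_0$ be uniform on a square. Take a regular mesh with $h_n$ of order $n^{-2/9}$, and let $\lambda_n=n^{-2/3}$. Then $B_n+D_n/n=O(n^{-2/3})$ and $U_n^2(B_n+D_n/n)\to0$. Choose $J$ piecewise linear hat functions $\psi_j$ with disjoint supports and $\|\psi_j\|=1$, where $J$ is of order $h_n^{-2}$, and put $Y_j=(\E_n-\E)\psi_j$. The $\psi_j$ are not penalized, so any minimizer satisfies $\int_\Omega(e^{\hat g_n-g_0}-1)\psi_jf_0=Y_j$. By Bessel's inequality,
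\[
\|e^{\hat g_n-g_0}-1\|^2\ge W:=\sum_{j=1}^JY_j^2 .
\]
Since $\E\psi_j=O(h_n)$ and $\|\psi_j\|_\infty=O(1/h_n)$, we have $\E Y_j^2=\{1+o(1)\}/n$ and $\E Y_j^4=O(n^{-2}+n^{-3}h_n^{-2})=O(n^{-2})$, uniformly in $j$. Thus $\E W$ is of order $n^{-5/9}$ and $\E W^2=O\{(\E W)^2\}$. By the Paley--Zygmund inequality, $W\ge\E W/2$ with probability bounded away from zero. Uniform consistency and the rate of Corollary~\ref{cor} would give $W=O_p(n^{-2/3})$, a contradiction.

\end{document}
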